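# On the Minimal Number of Nodes of Fully Symmetric Quadrature Rules for Kernel Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fully symmetric quadrature rules give deterministic feature maps for kernels that are Gaussian integrals. Liu, Huang, Chen and Suykens advocate the interpolatory rules of this kind (D-FS) because they save nodes. We ask how far the saving can go. Let $N^\star(m,d)$ be the least number of nodes of a fully symmetric rule of degree $2m+1$ for the standard Gaussian measure on $\mathbb R^d$, with real weights of any sign and size. For $m\le d/5$, we prove that $N^\star$ lies between $1-5m/(8d)$ and $(6m)^{m/d}$ times an explicit binomial sum. This determines it asymptotically when $m\log(2m)=o(d)$. The upper bound comes from a new family of rules. In the range $m\le d/5$, D-FS with first generator $\sqrt3$ is asymptotically minimal if and only if $m=o(d^{2/3})$. When $m$ is proportional to $d$ in this range, the new rules have exponentially fewer nodes than every sparse grid built from symmetric univariate rules starting with the one-point rule. For fixed $m\ge3$ we determine $N^\star$ up to $O(d^{m-3})$. We find it exactly in degree five for $d\ge10$ and in degree seven for $d\ge15$.

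## 1 Introduction

Explicit feature maps make kernel machines usable on large datasets. Random Fourier features [2] obtain such a map by sampling an integral representation

$$k(\boldsymbol x,\boldsymbol y)=I_d(f_{\boldsymbol{xy}}),\qquad I_d(f):=\mathbb E_{\boldsymbol\omega\sim\mathcal N(\boldsymbol 0,\boldsymbol I_d)}[f(\boldsymbol\omega)],$$

which is available for the Gaussian and arc-cosine kernels, among others. Quadrature features [3] replace the samples by a rule

$$Q(f)=\sum_{i=1}^N a_i f(\boldsymbol\gamma_i)$$

that integrates all polynomials of total degree at most $2m+1$ exactly. The number of *nodes* $N$ governs the size of the feature map.

Liu, Huang, Chen and Suykens [1] exploit the invariance of the Gaussian measure under permutations and sign changes of the coordinates. They use the *fully symmetric* interpolatory rules of Genz and Keister [4], which they call D-FS, and compare them with sparse grid quadrature (SGQ). In degree five, D-FS has $2d^2+1$ nodes against $2d^2+2d+1$ for SGQ. In degree seven with $d=25$, they quote 22,151 nodes against 24,751.

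These counts leave open how much more full symmetry could save, since a fully symmetric rule need not be interpolatory or come from one list of generators. We study the minimum $N^\star(m,d)$ over all such rules. It is governed by

$$G(m,d):=\sum_{s=0}^m c_s\,g_s,\qquad c_s:=2^s\binom ds,\qquad g_s:=\binom{s+\lfloor (m-s)/2\rfloor}{s}. \tag{1}$$

Our contributions are as follows.

- For $m\le d/5$, every fully symmetric rule has at least $(1-\frac{5m}{8d})G$ nodes, and we construct one with at most $(6m)^{m/d}G$ nodes (Section 3).
- In this range, D-FS with first generator $\sqrt3$ is asymptotically minimal exactly when $m=o(d^{2/3})$. Beyond that threshold no sparse grid in the sense of Definition 2 is asymptotically minimal, and for $m$ proportional to $d$ our rules improve on all of them by a factor $e^{\Omega(d)}$ (Section 4).
- For fixed $m\ge3$ we find $N^\star$ up to $O(d^{m-3})$. The fifth-degree count of [1] is exactly minimal for $d\ge10$, and the minimum in their seventh-degree example is 19,700 (Section 5).

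Throughout, weights may be negative, as they are in D-FS, and we do not bound their size.

## 2 Related Works and Preliminaries

We first review what is known about node counts, and then define the classes of rules to be compared.

### 2.1 Related Works

For fixed $m$ and $d\to\infty$, the leading term $N^\star\sim(2d)^m/m!$ is classical. The lower bound goes back to Lyness [5], and matching rules appear in McNamee and Stenger [6] and Novak and Ritter [7]. Petras [8] studied Smolyak rules with few nodes in the same limit. Keast and Lyness [9] gave consistency conditions for choosing the orbit types of a rule of given degree and dimension. For the cube, Phillips [10] gave a seventh-degree rule with one node more than our Gaussian count in Theorem 4.

Without full symmetry, fewer nodes can suffice. For example, Hinrichs and Novak [11] reach degree five with $d^2+7d+1$ nodes. Spherical-radial features [12], [13], fully symmetric kernel quadrature [14] and numerical searches for small positive rules [15] pursue related goals under different constraints.

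### 2.2 Preliminaries: Fully Symmetric Rules and Sparse Grids

**Definition 1.** (Fully symmetric rule) The *orbit* of a point is the set of its images under coordinate permutations and sign changes. A rule is *fully symmetric* if its nodes form a union of orbits and its weights are constant on each orbit. Nodes are distinct and have nonzero real weights. The rule has *degree* $2m+1$ if $Q(f)=I_d(f)$ for all polynomials of total degree at most $2m+1$.

For the Gaussian kernel, comparing Taylor coefficients shows that a fully symmetric rule has degree $2m+1$ exactly when

$$Q(\cos(\boldsymbol\omega^\top\boldsymbol z))=e^{-\|\boldsymbol z\|^2/2}+O(\|\boldsymbol z\|^{2m+2})\quad\text{as }\boldsymbol z\to\boldsymbol 0.$$

**Definition 2.** (Sparse grid rule) Let $V_0(f)=f(0)$. For $i\ge1$, let $V_i$ be any symmetric univariate rule of degree $2i+1$ for $\mathcal N(0,1)$. With $\Delta_0=V_0$ and $\Delta_i=V_i-V_{i-1}$, the sparse grid rule is

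$$\sum_{i_1+\dots+i_d\le m}\Delta_{i_1}\otimes\cdots\otimes\Delta_{i_d}. \tag{2}$$

This rule is fully symmetric and has degree $2m+1$ [7]. The $V_i$ need not be nested, and they may repeat.

D-FS is a special case. Given distinct generators $\lambda_0=0$ and $\lambda_1,\lambda_2,\ldots>0$, let $V_i$ be the interpolatory rule on $\{0,\pm\lambda_1,\dots,\pm\lambda_i\}$. By Newton's interpolation formula in $\omega^2$, the difference $\Delta_i$ gives the set $\{\pm\lambda_p\}$, $p\le i$, the total weight

$$\frac{b_i}{\prod_{j\le i,\,j\ne p}(\lambda_p^2-\lambda_j^2)},\qquad b_i=\mathbb E\prod_{j<i}(\omega^2-\lambda_j^2).$$

Substituting into (2) yields the weights in [1], [4]. The choice $\lambda_1=\sqrt3$ made in [1] gives $b_2=0$.

We write $G=G(m,d)$, $t_i=\omega_i^2$, and

$$\theta:=\frac{m}{2(d-m+1)},\qquad\text{so that }\ \theta\le\frac{5m}{8d}\le\frac18\ \text{ when } m\le d/5.$$

**Different from previous works:** Our estimates are uniform in the degree, and the construction that attains them is not a sparse grid. We know of no earlier asymptotically sharp count for degrees growing in this range. Two tools are borrowed. The lower bounds use Stroud's idea of squaring a polynomial that vanishes at the nodes [16], with its refinement for negative weights [17]. The construction uses the filtration of symmetric polynomials by coinciding variables due to Feigin and Stoyanovsky [18]. We prove the versions that we need.

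## 3 Nearly Minimal Rules and Their Properties

### 3.1 Formulation of the Rules

We index orbits by the multiplicities of their nonzero absolute coordinates. For a partition $\boldsymbol\nu=(\nu_1\ge\dots\ge\nu_r\ge1)$ with $|\boldsymbol\nu|=\sum_k\nu_k\le d$, define

$$w(\boldsymbol\nu):=\sum_{k=1}^r(2k-1)\nu_k,\qquad T_{\boldsymbol\nu}(\boldsymbol x):=(\underbrace{x_1,\dots,x_1}_{\nu_1},\dots,\underbrace{x_r,\dots,x_r}_{\nu_r},0,\dots,0)\in\mathbb R^d.$$

The empty partition is allowed and corresponds to the origin.

**Nodes:** For every $\boldsymbol\nu$ with $w(\boldsymbol\nu)\le m$, and every vector $\boldsymbol e$ of $r$ nonnegative integers with sum at most $m-w(\boldsymbol\nu)$, take the orbit of the coordinatewise square root of

$$T_{\boldsymbol\nu}(1+me_1,\ 2+me_2,\ \dots,\ r+me_r). \tag{3}$$

The $r$ arguments are positive, and they are distinct because $r\le m$.

**Theorem 1.** (Exactness) For $1\le m\le d$, the orbits (3) support a fully symmetric rule of degree $2m+1$.

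*Proof.* See Appendix A.

**Remark:** The weights solve a linear system with one equation for each partition of an integer at most $m$. The size of this system does not depend on $d$.

### 3.2 Matching Bounds on the Number of Nodes

**Theorem 2.** (Minimal number of nodes) Let $1\le m\le d/5$. Every fully symmetric rule of degree $2m+1$ has at least $\max\{c_m,(1-\theta)G\}$ nodes, and the rule of Theorem 1 has at most $(6m)^{m/d}G$ nodes. Hence

$$(1-\theta)\,G\ \le\ N^\star(m,d)\ \le\ (6m)^{m/d}\,G. \tag{4}$$

*Proof.* See Appendix B.

**Remark:** We note three consequences.

1) If $m\log(2m)=o(d)$, then $N^\star\sim G$. In the whole range $m\le d/5$, the two sides of (4) differ by a factor of at most $\frac87(6m)^{1/5}$, while $G\ge10^m$.

2) The proofs of Theorems 1 and 2 apply unchanged to every fully symmetric probability density with finite moments.

3) The lower bound applies to each realization of a randomly rotated fully symmetric rule with random generators or weights, provided that the realization has degree $2m+1$.

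## 4 Relations to SGQ and D-FS

By (1), $G$ counts the integer points in $\mathbb Z^d$ of total cost at most $m$, where a nonzero entry $\pm p$ costs $2p-1$. A sparse grid could match this if its $p$-th generator first appeared at level $2p-1$. That already fails for $p=2,3$: either the second generator appears by level 2, or the second and third both appear at level 3. The next theorem measures the resulting loss.

**Theorem 3.** (Excess of sparse grids) Let $1\le m\le d/5$.

(i) If $m\ge5$, every sparse grid rule (2), including D-FS with any generators, has at least $(1-\theta)\exp\!\big(\frac{m^3}{64d^2}\big)G$ nodes.

(ii) D-FS with $\lambda_1=\sqrt3$ has $N_{\text{D-FS}}\le(1-\theta)^{-1}\exp(m^3/d^2)\,N^\star$ nodes.

(iii) If $d\to\infty$ and $m/d^{2/3}\to\kappa\in[0,\infty)$, then, again with $\lambda_1=\sqrt3$,

$$N^\star\sim e^{\kappa^3/4}\,2^m\binom dm,\qquad N_{\text{D-FS}}\sim e^{\kappa^3/2}\,2^m\binom dm.$$

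*Proof.* See Appendix C.

**Remark:** Since $-\log(1-\theta)\le m/d$, part (i) and Theorem 2 show that, for $m\ge5$, every sparse grid has at least

$$\exp\Big(\frac{m^3}{64d^2}-\frac md\,\big(1+\log 6m\big)\Big) \tag{5}$$

times as many nodes as our rule. If $d\to\infty$ with $m^3/d^2$ bounded away from zero, the second term in (5) is negligible compared with the first. Together with (ii), this proves that $N_{\text{D-FS}}/N^\star\to1$ if and only if $m=o(d^{2/3})$. For $m=\lfloor\alpha d\rfloor$ with $0<\alpha\le1/5$, the factor (5) is $\exp((\alpha^3/64-o(1))d)$.

## 5 Rules of Fixed Degree

The applications in [1] use small $m$, where lower-order terms matter. Here a finer argument is available.

**Theorem 4.** (Fixed degree) Let $m\ge2$ and $d\ge\max\{5m,m^2\}$. Then

$$N^\star(m,d)\ \ge\ B:=c_m+c_{m-1}+(m-1)c_{m-2}.$$

For fixed $m\ge3$, we have $N^\star=B+O(d^{m-3})$ as $d\to\infty$. For $m=2,3$ equality holds:

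$$N^\star(2,d)=2d^2+1\quad(d\ge10),\qquad N^\star(3,d)=\frac{4d^3-6d^2+14d}{3}\quad(d\ge15).$$

*Proof.* See Appendix D.

Thus the fifth-degree count of [1] is minimal on all four of its datasets, which have $d=10,16,22,54$. Table 1 evaluates the formulas. Its seventh-degree D-FS columns are $1+3c_1+3c_2+c_3$, which counts all nodes, and $1+3c_1+c_2+c_3$, which omits those whose weights vanish because $b_2=0$.

**Table 1.** Numbers of nodes.

| $d$ | Degree 5: D-FS and minimum | Degree 7: D-FS, all nodes | Degree 7: D-FS, $\lambda_1=\sqrt3$ | Degree 7: minimum |
|---|---|---|---|---|
| 16 | 513 | 6,017 | 5,057 | 5,024 |
| 22 | 969 | 15,225 | 13,377 | 13,332 |
| 25 | 1,251 | 22,151 | 19,751 | 19,700 |
| 54 | 5,833 | 215,929 | 204,481 | 204,372 |

## 6 Conclusion

For $m\le d/5$, we have determined the minimal size of a fully symmetric rule up to a factor that tends to one when $m\log(2m)=o(d)$. D-FS with first generator $\sqrt3$ is asymptotically minimal below the scale $m\asymp d^{2/3}$, and it can be improved exponentially at linear degree. We have not determined the minimum for $m>d/5$, or under a bound on the weights.

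---

Appendix A proves that the new rules are exact. Appendix B proves the two bounds in (4), Appendix C analyzes sparse grids, and Appendix D treats fixed degrees. In Appendices B–D we assume $1\le m\le d/5$.

## Appendix A: Proof of Theorem 1

Say that $\boldsymbol\nu'$ *precedes* $\boldsymbol\nu$ if $|\boldsymbol\nu'|<|\boldsymbol\nu|$, or if $|\boldsymbol\nu'|=|\boldsymbol\nu|$ and $\sum_k(\nu'_k)^2>\sum_k\nu_k^2$. We need the following lemma, a form of the filtration in [18].

**Lemma 1.** Let $F$ be a symmetric polynomial in $d$ variables. Suppose that $F\circ T_{\boldsymbol\nu'}\equiv0$ for all $\boldsymbol\nu'$ preceding $\boldsymbol\nu$. Then $F\circ T_{\boldsymbol\nu}$ is divisible by

$$D_{\boldsymbol\nu}(\boldsymbol x):=\prod_k x_k^{\nu_k}\prod_{k<l}(x_k-x_l)^{2\nu_l},$$

which has degree $w(\boldsymbol\nu)$.

*Proof.* Select $n$ variables of $F$. Set $b$ of them equal to $x+h$ and the other $n-b$ equal to $x$, and call the result $F_b$.

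The coefficient of $h^j$ in $F_b$ is a polynomial in $b$ of degree at most $j$. To see this, expand $F$ around $(x,\dots,x)$ in the selected variables. The homogeneous part of degree $j$ is symmetric in the increments, so it is a combination of products of at most $j$ of their power sums. The $i$-th power sum equals $bh^i$.

Consequently, if $F_b\equiv0$ for $J$ distinct values of $b$, then $h^J$ divides $F_b$ for every $b$. We use this twice, keeping the unselected variables as in $T_{\boldsymbol\nu}(\boldsymbol x)$.

First select the block of size $\nu_k$, with $x=0$ and $h=x_k$. Each of $b=0,\dots,\nu_k-1$ gives a partition of smaller size, so $F_b\equiv0$. Taking $b=\nu_k$ shows that $x_k^{\nu_k}$ divides $F\circ T_{\boldsymbol\nu}$.

Next select blocks $k<l$, with $n=\nu_k+\nu_l$, $x=x_k$ and $h=x_l-x_k$. There are $2\nu_l$ values of $b\in\{0,\dots,n\}$ with $b<\nu_l$ or $b>\nu_k$. Each gives a partition of the same size with a larger sum of squares, so $F_b\equiv0$. Taking $b=\nu_l$ shows that $(x_k-x_l)^{2\nu_l}$ divides $F\circ T_{\boldsymbol\nu}$.

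These factors are pairwise coprime, so their product divides $F\circ T_{\boldsymbol\nu}$. Its degree is $\sum_k\nu_k+2\sum_l(l-1)\nu_l=w(\boldsymbol\nu)$. ∎

*Proof of Theorem 1.* Let $F$ be a symmetric polynomial of degree at most $m$ that vanishes at all points (3). We show by induction along the precedence order that $F\circ T_{\boldsymbol\nu}\equiv0$ for every $\boldsymbol\nu$.

By Lemma 1, $F\circ T_{\boldsymbol\nu}=D_{\boldsymbol\nu}H$ with $\deg H\le m-w(\boldsymbol\nu)$. If $w(\boldsymbol\nu)>m$, then $H=0$. Otherwise $D_{\boldsymbol\nu}$ is nonzero at the arguments in (3), so $H$ vanishes there. As a polynomial in $\boldsymbol e$, it vanishes at all nonnegative integer vectors of sum at most $m-w(\boldsymbol\nu)$. This forces $H=0$, because the basis $\prod_k\binom{e_k}{j_k}$ has a unit triangular evaluation matrix on those vectors.

The case $\boldsymbol\nu=(1,\dots,1)$ with $d$ parts gives $F=0$. Hence the evaluations at the points (3) span the dual of the space of symmetric polynomials of degree at most $m$. Write the functional $F\mapsto I_d(F(t_1,\dots,t_d))$ as a combination of these evaluations, and spread each coefficient evenly over its orbit. This defines a fully symmetric rule $Q$.

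Both $Q$ and $I_d$ are unchanged when an integrand is averaged over permutations and sign changes. The average of a polynomial of degree at most $2m+1$ is a symmetric polynomial of degree at most $m$ in $t_1,\dots,t_d$. Hence $Q$ has degree $2m+1$. ∎

## Appendix B: Proof of Theorem 2

### B.1 The Lower Bound

The ratio $c_{s-1}/c_s=s/(2(d-s+1))$ increases with $s$. So $(c_s)$ is unimodal, and $c_{s-1}\le\theta c_s$ for $s\le m$. Also $c_m8^{-m}\le\sum_sc_s8^{-s}=(5/4)^d$, which gives

$$c_m\le(8^{1/5}\cdot 5/4)^d\le1.9^d<2^d=c_d. \tag{6}$$

It follows that $c_s\ge c_m$ for all $s\ge m$.

Given a fully symmetric rule of degree $2m+1$, let $u_s$ be the number of nodes whose first $s$ coordinates are positive and whose other coordinates are zero. Then $N=\sum_{s=0}^dc_su_s$. We claim that

$$\sum_{j\ge s}u_j\ge g_s\qquad(0\le s\le m). \tag{7}$$

The polynomials in $t_1,\dots,t_s$ of degree at most $\lfloor(m-s)/2\rfloor$ form a space of dimension $g_s$. If (7) fails, a nonzero $q$ in this space vanishes at all the nodes counted on the left.

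Every node with $\omega_1\cdots\omega_s\ne0$ can be moved to one of those nodes by sign changes and a permutation of the last $d-s$ coordinates. Neither operation changes $q$. Thus $h=\omega_1\cdots\omega_s\,q$ vanishes at every node and has degree at most $m$. This gives $0=Q(h^2)=I_d(h^2)>0$, a contradiction.

With $c_{-1}=0$, summation by parts and (7) yield

$$N\ge\sum_jc_{\min(j,m)}u_j=\sum_{s=0}^m(c_s-c_{s-1})\sum_{j\ge s}u_j\ge\sum_{s=0}^m(c_s-c_{s-1})g_s.$$

The last sum is at least $(1-\theta)G$. It is also at least $c_m$, since $g_s\ge1$.

### B.2 A Counting Lemma

A *level function* is a nondecreasing unbounded map $\ell$ from the nonnegative integers to themselves with $\ell(0)=0$ and $\ell(1)=1$. For $\boldsymbol p\in\mathbb Z^d$, put

$$\ell(\boldsymbol p):=\sum_i\ell(|p_i|),\qquad G_\ell:=\#\{\boldsymbol p:\ell(\boldsymbol p)\le m\}.$$

Let $\ell_\star(p)=2p-1$ for $p\ge1$. Counting by support size gives $G_{\ell_\star}=G$.

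**Lemma 2.** Let $\mathcal A\subseteq\mathbb Z^d$ be closed under replacing a zero entry by $\pm1$, and let $A(j)=\#\{\boldsymbol p\in\mathcal A:\ell(\boldsymbol p)\le j\}$. Then $A(j-1)\le\theta A(j)$ for all integers $j\le m$.

*Proof.* A point counted by $A(j-1)$ has at least $d-m+1$ zero entries, and so admits at least $2(d-m+1)$ replacements. A point counted by $A(j)$ has at most $m$ nonzero entries, and so arises from at most $m$ replacements. ∎

From now on, $\mathbb E$ refers to a uniformly random point of $\mathcal L:=\{\boldsymbol p:\ell_\star(\boldsymbol p)\le m\}$, and $n_k$ is the number of its entries equal to $\pm k$. Apply Lemma 2 with $\ell_\star$ and $\mathcal A=\{p_1=1\}$. Since $\mathbb En_k=2d\,A(m-2k+2)/G$, we obtain

$$\mathbb En_{k+1}\le\theta^2\,\mathbb En_k\quad(k\ge1),\qquad \mathbb En_1\le m. \tag{8}$$

### B.3 The Upper Bound

Let $r(\boldsymbol p)=\max_i|p_i|$. An orbit of type $\boldsymbol\nu$ has as many nodes as there are integer points with $n_k=\nu_k$ for all $k$. These points satisfy $\ell_\star(\boldsymbol p)=w(\boldsymbol\nu)$ and $r(\boldsymbol p)=r$. Our rule uses at most $\binom{m-w(\boldsymbol\nu)+r}{r}$ such orbits, so

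$$N\le\sum_{\boldsymbol p\in\mathcal L}\binom{m-\ell_\star(\boldsymbol p)+r(\boldsymbol p)}{r(\boldsymbol p)}.$$

Fix $r\ge1$ and apply Lemma 2 to $\mathcal A=\{r(\boldsymbol p)=r\}$. These points contribute

$$\sum_{e\ge0}\binom{e+r-1}{e}A(m-e)\le(1-\theta)^{-r}A(m).$$

The origin contributes 1. Hence $N\le G\,\mathbb E(1-\theta)^{-r(\boldsymbol p)}$. By (8),

$$\mathbb E\,4^{r(\boldsymbol p)}\le1+\sum_{k\ge1}4^k\,\mathbb En_k\le1+\frac{4m}{1-4\theta^2}\le6m.$$

Write $(1-\theta)^{-1}=4^\beta$. Then $\beta\le\theta/((1-\theta)\log4)\le m/d<1$, and Jensen's inequality gives $N\le(6m)^\beta G\le(6m)^{m/d}G$. ∎

## Appendix C: Proof of Theorem 3

### C.1 The Level Function of a Sparse Grid

The *level* of $x>0$ is the first $i$ for which $x$ is a node of $V_i$. List the positive nodes as $x_1,x_2,\ldots$ in order of nondecreasing level, and let $\ell(p)$ be the level of $x_p$. Put $x_0=0$ and $\ell(0)=0$.

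**Lemma 3.** The map $\ell$ is a level function with $\ell\le\ell_\star$. Either $\ell(2)\le2$ or $\ell(2)=\ell(3)=3$. The number $N$ of nodes of (2) satisfies $(1-\theta)G_\ell\le N\le G_\ell$.

*Proof.* Suppose $V_{2p-1}$ had fewer than $p$ positive nodes. It would then annihilate $\omega^2\prod_x(\omega^2-x^2)^2$, where $x$ runs over those nodes. This polynomial has degree at most $4p-2$ and positive integral, a contradiction. Thus $\ell(p)\le2p-1$, and in particular $\ell(1)=1$.

Suppose $\ell(2)=3$. Then $V_2$ is supported on $\{0,\pm x_1\}$, and exactness on $\omega^2(\omega^2-x_1^2)$ gives $x_1^2=3$. The Gaussian integral of $\omega^2(\omega^2-3)(\omega^2-x_2^2)$ equals 6 for every $x_2$. Therefore $V_3$ has a node outside $\{0,\pm x_1,\pm x_2\}$, and $\ell(3)=3$.

Finally, $\Delta_i$ has zero weight at $\pm x_p$ for $i<\ell(p)$, and nonzero weight for $i=\ell(p)$. Consider the point with coordinates $\operatorname{sign}(p_i)\,x_{|p_i|}$. If $\ell(\boldsymbol p)>m$, its weight in (2) is zero. If $\ell(\boldsymbol p)=m$, exactly one term contributes, so its weight is nonzero. By Lemma 2 with $\mathcal A=\mathbb Z^d$, there are at least $(1-\theta)G_\ell$ points of the second kind. ∎

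### C.2 Proof of Part (i)

We first show that

$$G_\ell\ge G\exp\big(\tfrac13\mathbb En_2\big). \tag{9}$$

Suppose $\ell(2)\le2$. A point of $\mathcal L$ with $n_2=n$ has $\ell(\boldsymbol p)\le m-n$. Applying Lemma 2 $n$ times to $\mathcal A=\{n_2=n\}$, and summing over $n$, gives $G_\ell\ge G\,\mathbb E\,\theta^{-n_2}$. Jensen's inequality yields (9).

Suppose instead that $\ell(2)=\ell(3)=3$. Call two points equivalent if they agree after every entry $\pm3$ is replaced by $\pm2$ with the same sign. A class with $n_2+n_3=n$ has $2^n$ members, and the sum of $(3/2)^{n_2}(1/2)^{n_3}$ over the class is also $2^n$. If a class meets $\mathcal L$, all its members satisfy $\ell(\boldsymbol p)\le m$. By Jensen's inequality and (8),

$$\frac{G_\ell}{G}\ge\mathbb E\big[(3/2)^{n_2}(1/2)^{n_3}\big]\ge\exp\big((\log\tfrac32-\theta^2\log2)\,\mathbb En_2\big).$$

The coefficient exceeds $1/3$, which proves (9).

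It remains to bound $\mathbb En_2$. Lemma 2 shows that $\ell_\star(\boldsymbol p)=m$ with probability at least $1-\theta$. Hence, by (8),

$$\tfrac78m\le\sum_k(2k-1)\mathbb En_k\le\frac{1+\theta^2}{(1-\theta^2)^2}\,\mathbb En_1\le1.05\,\mathbb En_1,$$

so $\mathbb En_1\ge0.8m$.

Given an ordered triple of positions holding entries $\pm1$, double the first entry and set the other two to zero. This preserves $\ell_\star$. Each resulting point, with its doubled entry marked, has at most $(2d)^2$ preimages. Therefore

$$4d^2\,\mathbb En_2\ge\mathbb E[n_1(n_1-1)(n_1-2)].$$

The function $x(x-1)\max\{x-2,0\}$ is convex and nondecreasing on $[0,\infty)$. For $m\ge5$, the right side is therefore at least $(0.8m)(0.6m)(0.4m)$. Thus $\frac13\mathbb En_2\ge0.016\,m^3/d^2\ge m^3/(64d^2)$. Lemma 3 and (9) finish the proof.

### C.3 Proof of Parts (ii) and (iii)

For any level function, $G_\ell$ is the sum over $s\le m$ of $c_s$ times the number of positive integer vectors $\boldsymbol q$ of length $s$ with $\sum_i(\ell(q_i)-1)\le m-s$. Use $c_s\le\theta^{m-s}c_m$, pad $\boldsymbol q$ with ones to length $m$, and sum over $s$ first. This gives

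$$G_\ell\le\frac{c_m}{1-\theta}\sum_{\boldsymbol q\in\mathbb Z_{>0}^m}\prod_i\theta^{\ell(q_i)-1}\le\frac{c_m}{1-\theta}\exp\Big(m\sum_{p\ge2}\theta^{\ell(p)-1}\Big). \tag{10}$$

For D-FS, at most $i$ generators have level at most $i$. When $\lambda_1=\sqrt3$ we also have $V_2=V_1$. Hence $\ell(p)\ge\max\{p,3\}$ for $p\ge2$, and $\ell(2)=\ell(3)=3$ by Lemma 3. The exponent in (10) is then at most

$$m\theta^2\Big(1+\frac1{1-\theta}\Big)\le\frac{15}{7}\cdot\frac{25}{64}\cdot\frac{m^3}{d^2}\le\frac{m^3}{d^2}.$$

Since $N^\star\ge c_m$, part (ii) follows.

In part (iii), $\theta\to0$, $m\theta^2\to\kappa^3/4$ and $(6m)^{m/d}\to1$. By Theorem 2 and Lemma 3, it suffices to prove $G_\ell/c_m\to e^{J\kappa^3/4}$, where $J=1$ for $\ell_\star$ and $J=2$ for D-FS. The upper limit follows from (10). For $\kappa=0$, the lower limit follows from $G_\ell\ge c_m$.

For $\kappa>0$, note that $J$ of the positive integers have level 3. Count the points with $n$ entries of level 3, another $m-3n$ entries equal to $\pm1$, and all others zero. For fixed $n$, their number divided by $c_m$ is

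$$\frac{c_{m-2n}}{c_m}\binom{m-2n}{n}J^n\ \longrightarrow\ \frac{(J\kappa^3/4)^n}{n!}.$$

Summing over $n$ and applying Fatou's lemma gives the matching lower limit. ∎

## Appendix D: Proof of Theorem 4

The *mass* at a point $\boldsymbol t$ will mean the total weight of the nodes whose squared coordinates equal $\boldsymbol t$.

### D.1 The Lower Bound

Suppose a rule has $N<B$ nodes. The assumptions on $d$ give $(m-1)c_{m-2}\le c_{m-1}$, so

$$B\le c_m+2c_{m-1}\le2c_m.$$

For $s>m$, unimodality gives $c_s\ge\min\{c_{m+1},2^d\}\ge2c_m$. Here $2^d\ge2c_m$ follows from (6) when $d\ge15$, and from $4d(d-1)\le2^d$ when $m=2$.

Using (7), we conclude that $u_s=0$ for $s>m$, that $u_m=1$, and that $u_{m-1}\le1$. By permutation symmetry, the nonzero coordinates of these nodes have equal absolute values.

Let the masses be $A$ at $T_{(m)}(a)$ and $A'$ at $T_{(m-1)}(b)$, with $A'=0$ if $u_{m-1}=0$. Exactness on $t_1\cdots t_m$ and on $t_1^2t_2\cdots t_{m-1}$ gives

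$$Aa^m=1,\qquad A'b^m=3-(d-m+1)=m+2-d<0. \tag{11}$$

So $u_{m-1}=1$, and this orbit has negative weight.

Put $s=m-2$ and $\sigma=t_{s+1}+\dots+t_d$. The affine functions $q$ of $(t_1,\dots,t_s,\sigma)$ form a space of dimension $m$. Let $h=\omega_1\cdots\omega_s\,q$, which has degree at most $m$.

Making $h$ vanish on the nodes with $m$ nonzero coordinates imposes the single condition $q(a,\dots,a,2a)=0$. Making it vanish on those with $m-2$ nonzero coordinates imposes at most $u_{m-2}$ more. It vanishes automatically on sparser nodes.

If $u_{m-2}\le m-2$, some $q\ne0$ satisfies all these conditions. Only negative weights then contribute to $Q(h^2)$, so $Q(h^2)\le0<I_d(h^2)$, a contradiction. Hence $u_{m-2}\ge m-1$, which contradicts $N<B$.

### D.2 The Upper Bound

For $m=2$, D-FS with $\lambda_1=\sqrt3$ has at most $B=2d^2+1$ nodes by Lemma 3.

Let $m\ge3$. Take the two orbits in (11) with $a=b=3$. Direct substitution shows that they integrate exactly all monomials in $\boldsymbol t$ of degree at most $m$ that involve at least $m-1$ variables.

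Put $s=m-2$ and $n=d-s$, and let $q(t_1,\dots,t_s)$ have degree at most two. On $t_1\cdots t_s\,q$, the integral minus the contribution of these two orbits is

$$\eta\,q(3,\dots,3)+3\sum_{i=1}^s\partial_i^2q,\qquad\eta=1+\frac{n(n-7)}{18}.$$

This is $\eta$ times the expectation of $q$ under any distribution with mean $(3,\dots,3)$ and covariance $(6/\eta)\boldsymbol I_s$.

One such distribution is uniform on the $s+1$ vertices of a regular simplex with that center and circumradius $\sqrt{6s/\eta}$. Choose the simplex invariant under coordinate permutations, with one vertex on the diagonal. For large $d$, all its coordinates are positive. Give each vertex $\boldsymbol t$, padded with zeros, the mass $\eta/((s+1)t_1\cdots t_s)$, and extend by symmetry. This adds $(m-1)c_{m-2}$ nodes.

The rule is now exact on all monomials in $\boldsymbol t$ of degree at most $m$ involving at least $m-2$ variables. Its error therefore vanishes on every symmetric polynomial of degree at most $m$ that is zero at all nonnegative points with at most $m-3$ nonzero coordinates. So the error is a linear combination of evaluations at such points, and the number of points needed is bounded in terms of $m$. Each has an orbit of size at most $(2d)^{m-3}$. Adding these orbits gives $N^\star\le B+O(d^{m-3})$.

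### D.3 An Optimal Seventh-Degree Rule

Let $m=3$ and $d\ge15$. Put $\rho=d+4$ and $K=(d^2-9d+38)/2$. Use the two orbits in (11) with $a=\rho/3$ and $b=\rho/2$. They integrate $t_1t_2t_3$ and $t_1^2t_2$ exactly. They also integrate $t_1t_2$ exactly, since $(d-2)/a+(5-d)/b=1$.

For $j=1,2,3$, let $R_j$ be the integral of $t_1^j$ minus the contribution of these two orbits. Let $R_0$ be the corresponding difference for the constant 1, divided by $d$. Substitution gives

$$R_3=K,\qquad\rho R_2=K,\qquad\rho^2R_1=K+2\rho,\qquad\rho^3R_0=K+6\rho+\frac{16\rho}{d}.$$

Let $\delta_-<0<\delta_+$ be the roots of $\delta^2-\frac8d\delta-\frac{2\rho}{K}$. Both exceed $-1$, because $2\rho<K$. Let $\pi_\pm$ be the probabilities on these roots that give mean zero. The second and third moments are then $2\rho/K$ and $16\rho/(dK)$.

On each coordinate axis, place the masses $K\pi_\pm\tau_\pm^{-3}$ at $t=\tau_\pm:=\rho/(1+\delta_\pm)$. Their moment of order $3-j$ is

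$$K\rho^{-j}\sum_\pm\pi_\pm(1+\delta_\pm)^j=R_{3-j},\qquad j=0,1,2,3.$$

The resulting rule has degree seven and $c_3+c_2+2c_1=B$ nodes. ∎
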